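# The Criss-Cross Method Takes $\binom{n-1}{d}$ Pivots or More on the Moment Curve

Claude

*Autonomous unpublished manuscript*

**Abstract**

For all $n>d\ge 1$ we write down a linear program with $n$ inequalities in $\mathbb R^d$, and a starting vertex of its arrangement, from which the least-index criss-cross method makes at least $\binom{n-1}{d}$ pivots. This gives a short proof of the theorem of Fukuda and Kaluzny that the worst case is $\Theta(n^d)$ for fixed $d$. For $n\ge 2d$ it determines the worst case within a factor of two. The proof uses the signs of products of linear factors and Pascal's identity.

## 1 Introduction

How much of a hyperplane arrangement can the *least-index criss-cross method* be made to visit? Let $C(d,n)$ be the largest number of pivots it makes on a linear program with $d$ variables and $n$ inequalities, over all orderings of the inequalities and all starting vertices of the arrangement. The method never repeats a basis, so

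$$C(d,n)\le\binom nd-1. \tag{1}$$

Lower bounds exponential in $d$ follow from the work of Avis and Chvátal [1] on Bland's rule and from an example of Roos [8]. Answering a question of Avis, Fukuda and Kaluzny [4] proved that (1) has the right order of growth in every fixed dimension:

$$C(d,n)=\Theta(n^d)\quad\text{for fixed } d \text{ and } n\ge 2d. \tag{2}$$

They extend the deformed products of Amenta and Ziegler [2] from polytopes to arrangements, build pairs of perturbed arrangements in dimensions one and two, and induct on the dimension. They also point out a shorter induction with one-dimensional factors only, in which most of the inequalities are redundant [4, Remark 1].

We prove (2) in the following sharper form.

**Theorem 1 (Main Theorem)** *For all $n>d\ge1$,*

$$\binom{n-1}{d}\le C(d,n)\le\binom nd-1. \tag{3}$$

*In particular, $C(d,n)=\Theta(n^d)$ for fixed $d$ and $n\ge 2d$.*

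No product construction or induction on the dimension is needed. Our inequalities say that a polynomial of degree $d$ is nonnegative at $0,1,\dots,n-1$. A vertex is then a set of $d$ roots, and every sign that the method inspects is read off from a factorization. Only two kinds of pivot occur. One raises a certain sum of binomial coefficients by $1$, and the other leaves it unchanged.

The ingredients have known sources. The inequalities and their parity rule are those of the moment curve and Gale's evenness condition [5]. The objective is a standard lexicographic perturbation. The binomial sum is a shifted form of the rank function of the revolving-door order on $d$-subsets (see [7, Section 2.3] and [6, Section 7.2.1.3]). For $d=2$ our pivot sequence is that of the planar example in [4, Lemma 4], which was our starting point. The only result we quote without proof is the finiteness of the method.

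Sections 2 and 3 fix notation and recall the method. The whole proof is in Section 4.

## 2 Preliminaries

We write a linear program as

$$\max\ \varphi(x)\ :\ s_j(x)\ge0\quad\text{for } j\in E=\{0,1,\dots,n-1\},$$

where $\varphi$ and the *slacks* $s_j$ are affine functions on $\mathbb R^d$. The constant term of $\varphi$ plays no role. The hyperplanes $s_j=0$ form the *arrangement* of the program.

**Definition 1 (Bases and Edge Directions)** *A $d$-subset $B\subseteq E$ is a basis if the hyperplanes $s_i=0$, $i\in B$, meet in a single point $v_B$, its vertex. For $i\in B$, the edge direction $r_i$ is the vector along which $s_i$ grows at unit rate while the other slacks indexed by $B$ stay zero. For an affine function $f$, put $\Delta_if=f(v_B+r_i)-f(v_B)$.*

**Definition 2 (Bad Indices)** *At a basis $B$, an index $j\notin B$ is bad if $s_j(v_B)<0$, and an index $i\in B$ is bad if $\Delta_i\varphi>0$.*

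Bad indices outside $B$ witness primal infeasibility, and those inside $B$ witness dual infeasibility. If there are none, $v_B$ is optimal.

## 3 The Least-Index Criss-Cross Method

The method is due independently to Terlaky [9] and Wang [10].

**Algorithm 1 (The Least-Index Criss-Cross Method)** Start at any basis $B$. If no index is bad, stop. Otherwise let $k$ be the least bad index, make the applicable pivot below, and repeat.

- *Type I* ($k\notin B$). Take the least $i\in B$ with $\Delta_is_k>0$, and replace $B$ by $B-i+k$. If there is no such $i$, stop: the program is infeasible.
- *Type II* ($k\in B$). Take the least $j\notin B$ with $\Delta_ks_j<0$, and replace $B$ by $B-k+j$. If there is no such $j$, stop: the program is infeasible or unbounded.

**Theorem 2 (Terlaky [9], Wang [10]; see also [3])** *On every linear program and from every basis, Algorithm 1 stops after finitely many pivots.*

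Each basis determines the next, so a repeated basis would make the method cycle. Theorem 2 therefore gives (1).

## 4 The Construction

Fix $n>d\ge1$ and let $\varepsilon=n^{-d}$. Identify $x\in\mathbb R^d$ with the polynomial

$$q_x(t)=x_1+x_2t+\dots+x_dt^{d-1}+(-t)^d,$$

and consider the linear program

$$\max\ \varphi(x)=-\sum_{j\in E}\varepsilon^jq_x(j)\ :\ s_j(x)=q_x(j)\ge0\quad\text{for } j\in E. \tag{4}$$

It is feasible (take $x_1$ large) and bounded ($\varphi\le0$ on the feasible region). Hence Algorithm 1 can stop only at an optimal vertex.

By polynomial interpolation, every $d$-subset $B\subseteq E$ is a basis, and

$$s_j(v_B)=\prod_{c\in B}(c-j),\qquad \Delta_is_j=L_i(j),\quad\text{where } L_i(t)=\prod_{c\in B-i}\frac{t-c}{i-c}. \tag{5}$$

Note that $L_i(i)=1$ and that $L_i$ vanishes exactly on $B-i$.

**Lemma 1 (Signs)** *Let $B$ be a basis of (4), let $i\in B$, and let $j\notin B$.*

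- *(a) The index $j$ is bad if and only if an odd number of elements of $B$ are smaller than $j$.*
- *(b) $L_i(j)$ is positive if an even number of elements of $B$ lie strictly between $i$ and $j$, and negative otherwise.*
- *(c) The index $i$ is bad if and only if the first nonzero term of $L_i(0),L_i(1),\dots,L_i(n-1)$ is negative.*

**Proof.** For (a) and (b), count the negative factors in (5). For (c), we have $\Delta_i\varphi=-\sum_{t\in E}\varepsilon^tL_i(t)$. The numbers $L_i(t)$ have the common denominator $\prod_{c\in B-i}(i-c)$, and their numerators are integers of absolute value at most $n^{d-1}$. So, in absolute value, each term of the sum after the first nonzero one is at most $\varepsilon n^{d-1}=1/n$ times that term. There are fewer than $n$ later terms, so the first nonzero term determines the sign. ■

The path will run between the two bases

$$B_0=\{0,\dots,d-1\}\qquad\text{and}\qquad B_1=\{0,\dots,d-2\}\cup\{n-1\}.$$

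Let $B^*=B_0$ if $d$ is even, and $B^*=B_1$ if $d$ is odd.

Consider a basis $B=\{b_1<\dots<b_d\}$ other than $B^*$. Let $a\ge0$ be the largest *even* number with $\{0,\dots,a-1\}\subseteq B$. Then $a<d$, since $a=d$ would mean that $d$ is even and $B=B_0$. Put $b=b_{a+1}$, so that the sorted list of $B$ begins

$$0,\ 1,\ \dots,\ a-1,\ b.$$

We have $b+1\in E$, since $b=n-1$ would mean that $d=a+1$ is odd and $B=B_1$.

**Lemma 2 (Pivots)** *At a basis $B\ne B^*$ of (4), Algorithm 1 makes the following pivot.*

- *If $b+1\notin B$, a type I pivot replaces $b_1$ by $b+1$.*
- *If $b+1\in B$, a type II pivot replaces $b+1$ by $a$.*

**Proof.** We first check with Lemma 1 that no index up to $b$ is bad.

- For $i<a$, the first nonzero value of $L_i$ on $E$ is $L_i(i)=1$.
- An index $j$ with $a\le j<b$ lies outside $B$ and has exactly $a$ elements of $B$ below it, an even number.
- The first nonzero value of $L_b$ on $E$ is $L_b(a)$. It is positive, because no element of $B$ lies strictly between $a$ and $b$.

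Now let $k=b+1$.

Suppose $k\notin B$. It has $a+1$ elements of $B$ below it, so it is the least bad index. Exactly $a$ elements of $B$ lie strictly between $b_1$ and $k$, so $L_{b_1}(k)>0$. As $b_1$ is the least element of $B$, it is the one that leaves.

Suppose $k\in B$. Then $b>a$, since otherwise $\{0,\dots,a+1\}\subseteq B$, contrary to the choice of $a$. Thus $a$ is the least index outside $B$. The only element of $B$ strictly between $a$ and $k$ is $b$, so $L_k(a)<0$. This is the first nonzero value of $L_k$ on $E$. Hence $k$ is the least bad index, and $a$ enters. ■

To count the pivots, define

$$\rho(B)=\binom{b_1}{1}-\binom{b_2}{2}+\dots+(-1)^{d-1}\binom{b_d}{d}. \tag{6}$$

An entry $b_m=m-1$ contributes zero. In particular,

$$\rho(B_0)=0,\qquad \rho(B_1)=(-1)^{d-1}\binom{n-1}{d}. \tag{7}$$

**Lemma 3 (Counting)** *The type I pivot of Lemma 2 increases $\rho$ by $1$. The type II pivot leaves $\rho$ unchanged.*

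**Proof.** *Type I.* If $a=0$, then $b_1$ increases by $1$ and nothing else changes. If $a\ge2$, the first $a+1$ entries change from $(0,\dots,a-1,b)$ to $(1,\dots,a-1,b,b+1)$, and the others stay in place. Since $a$ is even, the contribution of these entries changes from $\binom b{a+1}$ to

$$\underbrace{1-1+\dots+1}_{a-1\text{ terms}}-\binom ba+\binom{b+1}{a+1}=1+\binom b{a+1}.$$

*Type II.* The entries in positions $a+1$ and $a+2$ change from $(b,b+1)$ to $(a,b)$, and the others stay in place. Their contribution is the same before and after, because

$$\binom b{a+1}-\binom{b+1}{a+2}=-\binom b{a+2}=\binom a{a+1}-\binom b{a+2}.\qquad ■$$

**Theorem 3** *Let $n>d\ge1$. Start Algorithm 1 on (4) at $B_0$ if $d$ is odd, and at $B_1$ if $d$ is even. Then it makes exactly $\binom{n-1}{d}$ pivots of type I.*

**Proof.** The method stops by Theorem 2, and by Lemma 2 it can stop only at $B^*$. By (7), for either parity of $d$, the value of $\rho$ at $B^*$ exceeds its starting value by $\binom{n-1}d$. By Lemma 3 this is the number of type I pivots. ■

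**Corollary 1 (Main Theorem)** *The bounds (3) hold for all $n>d\ge1$, and $C(d,n)=\Theta(n^d)$ for fixed $d$ and $n\ge2d$.*

**Proof.** Theorem 3 and (1) give (3). For $n\ge 2d$,

$$\frac12\Big(\frac nd\Big)^d\le\frac12\binom nd\le\Big(1-\frac dn\Big)\binom nd=\binom{n-1}d\le C(d,n)\le n^d.\qquad ■$$

**Example 1** For $d=3$ and $n=5$ the path is as follows, with $\binom43=4$ pivots of type I.

| Basis | 012 | 123 | 013 | 134 | 234 | 024 | 124 | 014 |
|---|---|---|---|---|---|---|---|---|
| $\rho$ | 0 | 1 | 1 | 2 | 3 | 3 | 4 | 4 |
| Next pivot | I | II | I | I | II | I | II | stop |

The proof is complete. The remarks below show that the order of growth does not depend on degeneracy, redundancy or the choice of conventions.

**Remark 1** The program (4) is primal and dual nondegenerate. By (5), every vertex lies on exactly $d$ hyperplanes, and by the proof of Lemma 1(c), no $\Delta_i\varphi$ is zero. For every $d\ge2$, all $n$ inequalities define facets. Indeed, $(i-t)^2(n-t)^{d-2}$ is one of the polynomials $q_x$, and it vanishes at $i$ and is positive on $E-i$. In odd dimensions the examples of [4] contain redundant inequalities.

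**Remark 2** The feasible region of (4) is unbounded. To obtain a simple polytope, append the inequality $\sum_{j\in E}s_j(x)\le M$ with the last index, where $M$ exceeds the left-hand side at every $v_B$. The new inequality is never violated along the path. It never enters in a type II pivot either, since the smaller index $a$ is admissible. The path is therefore unchanged.

**Remark 3** As in [4], the method may start at any vertex of the arrangement. A feasible start also gives $\Omega(n^d)$ pivots for fixed $d$.

If $d$ is even, start at $\{0,\dots,d-3\}\cup\{n-2,n-1\}$. This basis is feasible by Lemma 1(a) and has $\rho=-\binom{n-2}d$, so there are $\binom{n-2}d$ pivots of type I.

If $d$ is odd, append the inequality $-q_x(n)\ge0$ with index $n$, and start at $\{0,\dots,d-2\}\cup\{n\}$. This basis is feasible by (5), and the estimate in Lemma 1(c) still applies to it. For $i\le d-2$ the first nonzero value of $L_i$ is $1$, so $i$ is not bad. The edge direction of the index $n$ is $-L_n$, whose first nonzero value is $-L_n(d-1)<0$. So the first pivot leads to $B_0$. The new inequality holds strictly at every vertex of (4), so the rest of the path is that of Theorem 3, as in Remark 2.

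**Remark 4** In [4] a type II pivot is described geometrically: the improving ray must meet the nonpositive side of the entering hyperplane. This selects the same pivots here, because $s_a$ decreases along the ray and $a$ is the least index outside $B$.

## 5 Conclusion

One explicit program on the moment curve forces the least-index criss-cross method to visit more than a fraction $1-d/n$ of all $\binom nd$ bases. This recovers the theorem of Fukuda and Kaluzny and identifies its constant: for fixed $d$, (3) gives $C(d,n)\sim n^d/d!$ as $n\to\infty$. For $n\ge2d$ the two bounds in (3) differ by a factor of less than two, whether or not $d$ is fixed. We leave open the exact value of $C(d,n)$ in general.
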